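\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\HNS}{HNS}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\orb}{orb}
\DeclareMathOperator{\NN}{NN}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Learning Boolean Functions under Symmetry:\\ Optimal Generalization and Hidden Noise Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the smallest generalization error that noisy gradient descent (GD) can reach on a Boolean function when the initialization is invariant under permutations of the input. A lower bound in terms of noise stability was given in~\cite{ABC22}, but it is informative only for targets that can hardly be learned at all. We show that, for every target, the optimal error is a noise sensitivity: the largest sensitivity of the target to a random relabelling of its coordinates that the gradients cannot detect. The lower bound holds for networks of any size. It is attained by a (large) fully connected ReLU network with four hidden layers, up to an additive $\eta$ in the error and a factor polynomial in the dimension and in $1/\eta$ in the signal-to-noise budget of training. As a special case, the exponent of the noise stability in~\cite{ABC22} improves from $1/4$ to $1/2$, which is optimal in terms of this budget. We also show that lower bounds based on symmetry subgroups lose, in the worst case, a factor $\exp(\Theta(\sqrt{N\log N}))$ in the budget in dimension $N$.
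\end{abstract}

\section{Introduction}
Experiments on the pointer value retrieval benchmark~\cite{ZRKB21} suggested that neural networks generalize worse on targets that are more sensitive to noise. A formal result in this direction was obtained in~\cite{ABC22}. For $f:\{\pm1\}^n\to\{\pm1\}$ with Fourier--Walsh coefficients $\hat f(S)$, let $\Stab_\delta[f]=\sum_S(1-2\delta)^{|S|}\hat f(S)^2$, and let $\bar f$ be $f$ with $n$ dummy coordinates appended. Theorem~1 of~\cite{ABC22} concerns a fully connected network with $E$ weights and a permutation-invariant initialization, trained for $t$ steps with learning rate $\gamma$, gradient range $A$, noise scale $\sigma$ and large batches. For balanced $f$ and $\delta<1/4$, it states that
\begin{equation}\label{eq:old}
\gen(\bar f,f_{\NN})\ \ge\ \frac12-\frac{\gamma t\sqrt E A}{\sigma}\,\Stab_\delta[f]^{1/4}.
\end{equation}
A target with an easy part and a hard part has constant noise stability, and then~\eqref{eq:old} says nothing. Here we ask for the value of the best achievable error, for an arbitrary target.

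Throughout, $X$ is uniform on $\{\pm1\}^N$, $\langle u,v\rangle=\E[u(X)v(X)]$, $\|u\|^2=\langle u,u\rangle$ and $\gen(f,h)=\frac12\|f-h\|^2$. We fix a group $G$ of signed permutations of the coordinates and write $\orb(f)=\{f\circ g:g\in G\}$. Theorems~\ref{thm:lower} and~\ref{thm:upper} and Corollary~\ref{cor:char} hold for every such $G$. Elsewhere $G=S_N$, as in~\cite{ABC22}.

\begin{defin}[Noisy GD and its budget]\label{def:gd}
Given a model $\NN_\theta$, a loss $\mathcal L$ and a random initialization $\theta^0\in\bR^E$, noisy GD on the target $f$ performs the updates
\[
\theta^{s}=\theta^{s-1}-\frac\gamma b\sum_{i=1}^b\Big[\nabla_\theta\mathcal L\big(\NN_{\theta^{s-1}}(X_i^s),f(X_i^s)\big)\Big]+Z^s,\qquad s=1,\dots,t,
\]
with fresh uniform inputs $X_i^s$ and independent $Z^s\sim\mathcal N(0,\sigma^2I)$. The case $b=\infty$ means population gradients. The bracket is the projection either on the Euclidean ball of radius $R$, or on $[-A,A]^E$, in which case we set $R=A\sqrt E$. The \emph{budget} is
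\[
Q=t\gamma^2R^2/\sigma^2 .
\]
The output $f_{\NN}$ is $\NN_{\theta^t}$ truncated to $[-1,1]$. The procedure is \emph{equivariant} if, for every target $u$ and $g\in G$, its output on $u\circ g$ is distributed as its output on $u$ composed with $g$. We let $\gen^*(f;Q)$ be the infimum of $\E\gen(f,f_{\NN})$ over equivariant procedures with $b=\infty$ and budget at most $Q$.
\end{defin}

Truncation can only reduce the error, so our lower bounds also apply to the raw output. Training is equivariant whenever the input enters only through a fully connected layer and the law of the initialization is $G$-invariant; see~\cite{AB22}.

\begin{defin}[Hidden noise sensitivity]\label{def:hns}
A \emph{query} is a map $\Phi:\{\pm1\}^N\to\bR^d$, for any $d$, with $\|\Phi(x)\|_2\le1$ for all $x$. Write $\|u\|_\Phi=\|\E[u(X)\Phi(X)]\|_2$. For $f:\{\pm1\}^N\to\{\pm1\}$, a distribution $\mu$ on $G$ and independent $g,g'\sim\mu$, the \emph{sensitivity} and the \emph{visibility} are
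\[
\NS_\mu[f]=\pr\big(f(gX)\ne f(g'X)\big),\qquad
V_\mu[f]=\sup_\Phi\tfrac12\,\E\|f\circ g-f\circ g'\|_\Phi^2 .
\]
The \emph{hidden noise sensitivity} at level $\kappa$ is $\HNS_\kappa[f]=\sup\{\NS_\mu[f]:V_\mu[f]\le\kappa\}$.
\end{defin}

\subsection{Contributions of this paper}
\begin{enumerate}
\item We characterize the optimal error. For every Boolean $f$, every $Q>0$ and $\eta\in(0,1)$,
\[
\HNS_{\eta^2/Q}[f]-\eta\ \le\ \gen^*(f;Q)\ \le\ \HNS_{\mathrm{poly}(N/\eta)/Q}[f]+\eta
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). Both sides have the same power of $Q$ and the same leading constant. The upper bound, which is the main technical result, uses a fully connected ReLU network with all weights trained on the square loss.
\item We derive an explicit lower bound in terms of the ordinary noise sensitivity and the stable influences (Corollary~\ref{cor:ns}). In the setting of~\eqref{eq:old}, it replaces $t\cdot\Stab^{1/4}$ by $\sqrt t\cdot\Stab^{1/2}$. Neither the exponent $1/2$ nor the noise level $\delta=1/4$ can be increased (Proposition~\ref{prop:exp}).
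\item We compare with the group-alignment bound of~\cite{AB22}. For some targets, that bound becomes vacuous at a polynomial budget for every choice of subgroup and baseline, while the error stays at $1/2-o(1)$ up to budget $\exp(\frac12\sqrt{N\ln N})$. Restricting Theorem~\ref{thm:lower} to subgroups never costs more than a factor $\exp(O(\sqrt{N\log N}))$ (Theorem~\ref{thm:sub}).
\end{enumerate}

\subsection{Hidden noise sensitivity: illustration}
Take a pointer function with one pointer bit and two windows of unequal length,
\[
f(x)=\frac{1+x_1}{2}\,x_2+\frac{1-x_1}{2}\,x_3x_4\cdots x_n,\qquad n\ge5,
\]
and consider $\bar f$ in dimension $N=2n$. Here $\Stab_{1/4}[f]\ge3/16$, so~\eqref{eq:old} is vacuous beyond a constant budget. Exchange each of $x_3,\dots,x_n$ with its own dummy coordinate, independently with probability $1/2$. By Lemma~\ref{lem:swap}, this relabelling has sensitivity $1/4-2^{-n}$ and visibility at most $2^{1-n}$.

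Conversely, let $\Phi$ list the monomials of degree at most $2$, divided by $N$. Two relabellings that place the ordered pair $(x_1,x_2)$ differently are at squared $\Phi$-distance at least $1/(4N^2)$. Two that place it identically disagree on at most a quarter of the cube. Hence $\HNS_\kappa[\bar f]\le1/4+8N^2\kappa$. The optimal error is therefore $1/4+o(1)$ for all budgets between a fixed polynomial in $n$ and $o(2^n)$.

\subsection{Related literature}
\paragraph{Lower bounds for GD.}
The bound~\eqref{eq:old} rests on the cross-predictability bound of~\cite{AS20}, which was recently extended to random-walk data in~\cite{CMM26}. The closest work to ours is~\cite{AB22}. It replaces cross-predictability by the sharper group alignment, obtains the dependence $\sqrt t$, and characterizes \emph{weak} learnability for sign-symmetric initializations. It also extends the necessity of the merged-staircase property~\cite{ABM22} for juntas of fixed size. Theorem~\ref{thm:lower} is proved by the method of~\cite{AS20,AB22}, and is a variant of the bound for general function classes in~\cite{AB22}. What is new is that its optimization over $\mu$ gives the true error for every target, and that optimizing over subgroups does not.

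\paragraph{Statistical queries.}
Weak statistical query (SQ) learning was characterized in~\cite{BFJ94}, and strong learning in, among others,~\cite{Szo09,Fel12}. The statistical dimension of~\cite{Fel17} applies to general search problems and is also based on duality. Priors with small covariance are used for SQ lower bounds on the loss in~\cite{FG26}. These works count scalar queries answered with adversarial error. The known simulations between such queries and GD lose polynomial factors in the precision and the model size, so they do not identify the power of $Q$.

\paragraph{Emulation and other tools.}
The idea of running a learning algorithm inside GD on a designed network is due to~\cite{AS20,AKMSS21}. Our construction has constant depth and a gradient norm bounded by an absolute constant. We borrow exponential-shift clustering from~\cite{MPX13}. The extraction of a low-variance core by minimax is in the spirit of~\cite{SCV18}, and the use of entropy to pay for a decomposition into low-covariance pieces is in the spirit of~\cite{Eld20}. Lemma~\ref{lem:swap} is close to the spectral computation for pattern matrices~\cite{She11}.

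\section{Lower bound: noise sensitivity and generalization}
\begin{thm}\label{thm:lower}
Let $f:\{\pm1\}^N\to\{\pm1\}$. For every equivariant noisy GD procedure with budget $Q$ and batch size $b$, and every distribution $\mu$ on $G$,
\[
\E\gen(f,f_{\NN})\ \ge\ \NS_\mu[f]-\sqrt{Q\,\big(V_\mu[f]+1/b\big)} .
\]
\end{thm}

Classical Boolean measures appear when $\mu$ exchanges coordinates with dummy coordinates. For $f$ on $n$ bits and $\emptyset\neq I\subseteq[n]$, let $\NS^I[f]$ be the probability that $f$ changes value when each bit in $I$ is flipped independently with probability $1/4$. Let
\[
\Lambda^I[f]=\max_{i\in I}\sum_{S\ni i}2^{-|S\cap I|}\hat f(S)^2 .
\]
For $I=[n]$, these are the usual noise sensitivity at $1/4$ and half of the largest $\frac12$-stable influence~\cite{OD14}.

\begin{cor}\label{cor:ns}
For every $f:\{\pm1\}^n\to\{\pm1\}$, every nonempty $I\subseteq[n]$ and every permutation-equivariant noisy GD procedure,
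\[
\E\gen(\bar f,f_{\NN})\ \ge\ \NS^I[f]-\sqrt{Q\,(\Lambda^I[f]+1/b)} .
\]
In particular, with gradient range $A$ and $b\ge1/\Stab_{1/4}[f]$,
\begin{equation}\label{eq:new}
\E\gen(\bar f,f_{\NN})\ \ge\ \frac12-\frac12\Stab_{1/4}[f]-\frac{\gamma\sqrt{2tE}\,A}{\sigma}\,\Stab_{1/4}[f]^{1/2}.
\end{equation}
\end{cor}

The condition on $b$ is implied by the one in~\cite{ABC22}, and $\Stab_{1/4}\le\Stab_\delta$ for $\delta\le1/4$. Some correction that does not vanish with $Q$ is unavoidable in~\eqref{eq:new}, because an invariant initialization can already output the mean of the orbit. The proofs are in Appendix~\ref{app:lower}.

\section{Upper bound: attaining the hidden noise sensitivity}
\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $f:\{\pm1\}^N\to\{\pm1\}$, $\kappa>0$ and $\eta\in(0,1)$, and set
\[
\ell=\ln(4|\orb(f)|/\eta),\qquad Q_0=C\ell^7\eta^{-10}/\kappa .
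\]
There is a fully connected ReLU network with four hidden layers and a $G$-invariant initialization, together with $\gamma,\sigma>0$ and $t\le C\ell/\eta^2$, such that noisy GD on all weights and biases, with the square loss and clipping radius $R=15$, has budget at most $Q_0$ and satisfies
\[
\E\gen(f,f_{\NN})\le\HNS_\kappa[f]+\eta
\]
for every batch size $b\ge Q_0$, including $b=\infty$.
\end{thm}

Note that $\ell=O(N\log (2N)+\log(1/\eta))$. Combining the two theorems gives the characterization.

\begin{cor}\label{cor:char}
For every Boolean $f$, $Q>0$ and $\eta\in(0,1)$,
\[
\HNS_{\eta^2/Q}[f]-\eta\ \le\ \gen^*(f;Q)\ \le\ \HNS_{C\ell^7\eta^{-10}/Q}[f]+\eta .
\]
\end{cor}

The proof, in Appendix~\ref{app:upper}, maintains a set of candidate relabellings of $f$. Either the mean of this set is already a good predictor, or a single vector-valued query separates a noticeable fraction of its pairs by a distance of order $\sqrt\kappa$. Each such query yields an amount of entropy that does not depend on $\kappa$. Thus the number of steps does not depend on $\kappa$, and the budget is linear in $1/\kappa$.

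\begin{remark}[Scope]
Theorem~\ref{thm:upper} controls the budget, the depth and the number of steps. The network is built from the orbit of $f$ and may have $e^{O(N\log N)}$ weights of very different magnitudes. The parameters $\gamma$ and $\sigma$ are both very small, and only their ratio is controlled. Our optimality statements concern bounds in terms of $Q$. Stronger bounds may hold for networks of polynomial size or for a particular initialization.
\end{remark}

\subsection{The exponent of the noise stability}
\begin{prop}\label{prop:exp}
For infinitely many $n$ there are a balanced $f:\{\pm1\}^n\to\{\pm1\}$ and $L=\Theta(\log^2n)$ such that:
\begin{enumerate}
\item[(i)] $\Stab_\delta[f]\le e^{-(\delta/2-o(1))L}$ for every fixed $\delta\in(0,1/2]$;
\item[(ii)] a network as in Theorem~\ref{thm:upper} learns $\bar f$ to expected error $O(1/n)$ in $\mathrm{poly}(n)$ steps with budget at most $e^{(1/8+o(1))L}$.
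\end{enumerate}
\end{prop}

Hence no bound of the form $\frac12-o(1)-\mathrm{poly}(n,t)\sqrt Q\,\Stab_\delta[f]^a$ can hold when $a\delta>1/8$. Corollary~\ref{cor:ns} attains the boundary, with $a=1/2$ and $\delta=1/4$. The proof is in Appendix~\ref{app:exp}.

\subsection{Subgroups versus general relabellings}
For a subgroup $H$, write $\NS_H$ and $V_H$ when $\mu$ is uniform on $H$. Theorem~3.1 of~\cite{AB22} applies to any subgroup $H$ and any $H$-invariant baseline $f_0$. Up to the clipping convention, it bounds the probability of improving on the squared error of $f_0$ by $\epsilon$ by $\frac12\sqrt{Q\mathcal C}+\mathcal C/\epsilon$, where
\[
\mathcal C=\sup_{\|h\|=1}\E_{g\in H}\langle(f-f_0)\circ g,h\rangle^2 .
\]
By~\eqref{eq:cov} below, $\mathcal C\ge V_H[f]$. The trivial subgroup gives no information.

\begin{thm}\label{thm:sub}
Let $G=S_N$.
\begin{enumerate}
\item[(a)] For infinitely many $N$ there is a Boolean $f$ such that $V_H[f]=\Omega(N^{-7})$ for every nontrivial subgroup $H$, while
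$\gen^*\big(f;\exp(\tfrac12\sqrt{N\ln N})\big)\ge\tfrac12-o(1)$.
\item[(b)] There is $B_N=\exp((2+o(1))\sqrt{N\ln N})$ such that, for every Boolean $f$ and $\kappa>0$, some subgroup $H$ satisfies $V_H[f]\le\kappa$ and $\HNS_{\eta\kappa/B_N}[f]\le\NS_H[f]+\eta$ for all $\eta>0$.
\end{enumerate}
\end{thm}

In (a), the hard distribution $\mu$ is uniform on a short arc of a very large cyclic group. Gradients can locate the arc, but they cannot resolve its points. The proof is in Appendix~\ref{app:sub}.

\section{Conclusion}
The link between generalization and noise sensitivity, suggested in~\cite{ZRKB21} and first formalized in~\cite{ABC22}, holds in both directions for every Boolean target, once the noise is taken to be the worst relabelling that gradients cannot detect. Several questions remain: (1) for which targets the optimal error is reached by networks of polynomial size with standard initializations, (2) what the smallest polynomial factor in Corollary~\ref{cor:char} is, and (3) how to compute the hidden noise sensitivity of general pointer functions from their aggregation function.

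\appendix

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:ns}}\label{app:lower}
The quantities $\NS_\mu$ and $V_\mu$ depend only on the law of $F=f\circ g$, so we also regard $\mu$ as a distribution on $\orb(f)$. With $m=\E F$,
\begin{equation}\label{eq:var}
\NS_\mu=\tfrac12\E\|F-m\|^2=\tfrac12(1-\|m\|^2),\qquad V_\mu=\sup_\Phi\E\|F-m\|_\Phi^2 .
\end{equation}
Replacing $m$ by another fixed function can only increase the two expectations. The coordinates of a query satisfy $\sum_j\|\Phi_j\|^2\le1$, and therefore
\begin{equation}\label{eq:cov}
V_\mu\le\sup_{\|h\|=1}\E\langle F-m,h\rangle^2 .
\end{equation}

\subsection{From visibility to generalization}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By equivariance, the expected error is the same for all targets in $\orb(f)$. We may thus train on a random target $F\sim\mu$.

The clipped gradient at an example $(x,y)$, with $y\in\{\pm1\}$, can be written as $a_\theta(x)+yR\,\Phi_\theta(x)$. Here $R\,\Phi_\theta(x)$ is half the difference of two vectors of norm at most $R$, so $\Phi_\theta$ is a query. Define a reference chain with the same initialization and updates
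\[
\theta^s=\theta^{s-1}-\gamma\,\E_X\big[a_{\theta^{s-1}}(X)+m(X)R\,\Phi_{\theta^{s-1}}(X)\big]+Z^s,
\]
independent of $F$. Given $F$ and the current point $\theta$, the true transition is a mixture of Gaussians indexed by the batch. By convexity, the Kullback--Leibler divergence of the reference transition with respect to the true one is at most $\gamma^2/(2\sigma^2)$ times the mean squared difference of the two gradients. Splitting into bias and variance, this is at most
\[
\frac{\gamma^2R^2}{2\sigma^2}\Big(\|F-m\|_{\Phi_\theta}^2+\frac1b\Big).
\]
In the chain rule, this quantity is averaged under the reference law, where $\theta$ is independent of $F$. The divergence between the two laws of $(F,\theta^0,\dots,\theta^t)$ is thus at most $\frac Q2(V_\mu+1/b)$. By Pinsker's inequality, their total variation distance is at most $\frac12\sqrt{Q(V_\mu+1/b)}$.

Under the reference law the output is independent of $F$, so its expected error is at least $\NS_\mu$ by~\eqref{eq:var}. The error takes values in $[0,2]$, and the theorem follows.
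\end{proof}

\subsection{From stable influences to visibility}
\begin{lemma}\label{lem:swap}
Let $\mu$ exchange coordinates $i$ and $n+i$ with probability $1/2$, independently for $i\in I$. Then $\NS_\mu[\bar f]=\NS^I[f]$ and $V_\mu[\bar f]\le\Lambda^I[f]$.
\end{lemma}
\begin{proof}
Index the exchanges by $s\in\{\pm1\}^I$ and call the resulting functions $f_s$. The images of the monomials $S$ under $s$ and $S'$ under $s'$ coincide exactly when $S=S'$ and $s=s'$ on $S\cap I$. Hence
\[
\langle f_s,f_{s'}\rangle=\sum_S\hat f(S)^2\prod_{i\in S\cap I}\frac{1+s_is_i'}2=\sum_{T\subseteq I}\lambda_T\prod_{i\in T}s_is_i',\qquad
\lambda_T=\sum_{S\supseteq T}2^{-|S\cap I|}\hat f(S)^2 .
\]
In particular $\langle f_s,m\rangle=\|m\|^2=\lambda_\emptyset$, so $\NS_\mu=\frac12(1-\lambda_\emptyset)=\NS^I[f]$. Centering the $f_s$ removes the term $T=\emptyset$ from the kernel. The covariance operator has the same nonzero eigenvalues as the centered kernel under the uniform measure on $s$. Its norm is thus $\max_{T\ne\emptyset}\lambda_T=\Lambda^I[f]$, and~\eqref{eq:cov} concludes the proof.
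\end{proof}

The first part of Corollary~\ref{cor:ns} follows from Theorem~\ref{thm:lower}. For~\eqref{eq:new}, take $I=[n]$ and use $\NS^{[n]}=\frac12-\frac12\Stab_{1/4}$ and $\Lambda^{[n]}\le\Stab_{1/4}$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first find a useful query for any set of candidates, then arrange such queries in a decision tree, and finally run the tree by GD. Set
\[
K=|\orb(f)|,\quad \varepsilon=\frac\eta{15},\quad r=\sqrt{\frac\kappa8},\quad T=\Big\lceil\frac{\ln4K}{\varepsilon^2}\Big\rceil,\quad \zeta=\frac\varepsilon T,\quad \rho=\frac{r\zeta}{32\ln4K}.
\]

\subsection{From hidden noise sensitivity to a separating query}
\begin{lemma}\label{lem:dich}
Let $\nu$ be uniform on a nonempty set $U\subseteq\orb(f)$. At least one of the following holds:
\begin{enumerate}
\item[(a)] $\NS_\nu\le\HNS_\kappa[f]+8\varepsilon$;
\item[(b)] some query $\Phi$ satisfies $\pr_{u,u'\sim\nu}(\|u-u'\|_\Phi>r)\ge\varepsilon$.
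\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (b) fails. The quantity $\|u\|_\Phi^2$ is linear in the Gram matrix $(\Phi(x)\cdot\Phi(x'))_{x,x'}$. These matrices form a compact convex set, namely the positive semidefinite matrices with diagonal at most $1$. Let $\mathcal W$ be the compact convex set of maps $w:U^2\to[0,1]$ with $\E_{\nu\otimes\nu}w\ge1-\varepsilon$. For each $\Phi$, the indicator of $\|u-z\|_\Phi\le r$ belongs to $\mathcal W$ and satisfies
\begin{equation}\label{eq:w}
\E_{u,z\sim\nu}\big[w(u,z)\|u-z\|_\Phi^2\big]\le r^2 .
\end{equation}
By the minimax theorem, a single $w\in\mathcal W$ satisfies~\eqref{eq:w} for all $\Phi$.

Let $U'=\{u:\E_zw(u,z)\ge3/4\}$. Markov's inequality gives $\nu(U')\ge1-4\varepsilon\ge1/2$. Let $\mu$ be uniform on $U'$. Fix $\Phi$ and put $D(u)=\E_z[w(u,z)\|u-z\|_\Phi^2]$, so that $\E_\mu D\le2r^2$. For $u,u'\in U'$, the weight $\min(w(u,z),w(u',z))$ has mean at least $1/2$ over $z\sim\nu$. Averaging
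\[
\|u-u'\|_\Phi^2\le2\|u-z\|_\Phi^2+2\|u'-z\|_\Phi^2
\]
against this weight gives $\|u-u'\|_\Phi^2\le4D(u)+4D(u')$. Thus $V_\mu\le8r^2=\kappa$, and so $\NS_\mu\le\HNS_\kappa[f]$. Two draws from $\nu$ both lie in $U'$ with probability at least $1-8\varepsilon$. Hence $\NS_\nu\le\NS_\mu+8\varepsilon$, which is (a).
\end{proof}

\subsection{From separating queries to a decision tree}
The answers to past queries will be stored in weights that keep receiving noise. We therefore need to round them in a stable way, using only linear tests.

\begin{lemma}\label{lem:part}
Let $(p_u)_{u\in U}$ be points of $\bR^d$, with $|U|\le K$. There are numbers $\xi_c$ such that the affine scores $s_c(y)=y\cdot p_c-\frac12\|p_c\|_2^2+\xi_c$, $c\in U$, have a unique maximizer $c(u)$ at each $p_u$, and:
\begin{enumerate}
\item[(i)] $\|p_u-p_{c(u)}\|_2\le r/2$ for all $u$;
\item[(ii)] all but a fraction $\zeta$ of the $u\in U$ are \emph{stable}, meaning that for all $c\ne c(u)$,
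\[
s_{c(u)}(p_u)-s_c(p_u)>\rho\,\|p_{c(u)}-p_c\|_2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take independent exponential variables $\xi_c$ of mean $\lambda=r^2/(8\ln4K)$. Ties have probability zero, and $\max_c\xi_c\le r^2/8$ with probability at least $3/4$.

Fix $u$ and let $a=\lambda\zeta/2=2r\rho$. Conditioning on the other shifts and using memorylessness, the probability that $c$ wins at $p_u$ by more than $a$ is at least $e^{-a/\lambda}$ times the probability that $c$ wins. Summing over $c$, the winning margin is at most $a$ with probability at most $\zeta/2$. By Markov's inequality, with probability at least $1/2$ the margin exceeds $a$ for all but a fraction $\zeta$ of the $u$. Fix shifts for which both events hold.

Up to a term that does not depend on $c$, the score $s_c(p_u)$ equals $\xi_c-\frac12\|p_u-p_c\|_2^2$. This is nonnegative at $c=u$, hence also at $c(u)$, which gives (i). Now let $u$ have margin larger than $a$, and put $\Delta=\|p_{c(u)}-p_c\|_2$. If $\Delta\le2r$, the gap in (ii) exceeds $a\ge\rho\Delta$. If $\Delta>2r$, then $\|p_u-p_c\|_2\ge3\Delta/4$, and the gap is at least $9\Delta^2/32-r^2/8\ge\Delta^2/4>\rho\Delta$.
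\end{proof}

We build a tree whose nodes are subsets of $\orb(f)$, with the whole orbit as root. A node is a leaf if it satisfies Lemma~\ref{lem:dich}(a) or has depth $T$. At any other node $v$, take a query $\Phi_v$ from Lemma~\ref{lem:dich}(b) and apply Lemma~\ref{lem:part} to the points $p^v_u=\E[u(X)\Phi_v(X)]$, $u\in v$. Call the resulting scores $s^v_c$. The children of $v$ are the nonempty sets $\{u\in v:c(u)=c\}$. We may assume that all queries have the same dimension $d$. Let $m_v$ be the mean of the functions in $v$.

Let $F$ be uniform on $\orb(f)$. Given that $F$ reaches an internal node $v$, it is uniform on $v$. The children of $v$ have $\Phi_v$-diameter at most $r$, so two independent elements of $v$ lie in the same child with probability at most $1-\varepsilon$. The conditional entropy of the child is therefore at least $-\ln(1-\varepsilon)\ge\varepsilon$. By the chain rule, the expected depth of the leaf of $F$ is at most $(\ln K)/\varepsilon$. Depth $T$ is thus reached with probability at most $\varepsilon$. Using~\eqref{eq:var} at each leaf,
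\begin{equation}\label{eq:tree}
\tfrac12\E\|F-m_{\mathrm{leaf}(F)}\|^2\le\HNS_\kappa[f]+8\varepsilon+\varepsilon/2 .
\end{equation}
Moreover, $F$ is stable at every internal node of its path, except with probability at most $T\zeta=\varepsilon$.

\subsection{From the decision tree to a ReLU network}
Take $t=T$, the loss $\frac12(\NN_\theta(x)-y)^2$, and
\[
\gamma=\tau^2,\qquad \sigma=\gamma/\sqrt\Gamma,\qquad \Gamma=C_1T\ell/\rho^2,
\]
where $C_1$ is a large absolute constant and $\tau>0$ is chosen last. The budget is $225\,T\Gamma$, for every $\tau$. This is at most an absolute constant times $T^4\ell^3/(\kappa\varepsilon^2)$, hence at most $Q_0$. In particular $b\ge\Gamma$. In the rest of this appendix, $O(\cdot)$ refers to $\tau\to0$ and may hide any quantity that does not depend on $\tau$, such as the size of the network.

Fix a target $u\in\orb(f)$ that is stable along its path. Let $v_s$ be the node of this path at depth $s$, or its leaf if the path is shorter.

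\paragraph{The ideal memory.}
Each internal node $v$ has a register $y_v=(y_{v,0},y_v')\in\bR\times\bR^d$. Put $\Psi_v=(1,\Phi_v)$. Starting from $y^0=0$, define
\begin{equation}\label{eq:ideal}
y_v^{s+1}=y_v^s+\mathbf 1(v=v_s)\,\frac1b\sum_{i=1}^b\big(u(X_i^{s+1})+2\big)\Psi_v(X_i^{s+1})+Z_v^{s+1}/\gamma .
\end{equation}
Here $Z_v^{s+1}$ is the noise that GD adds to the memory biases of $v$, which are introduced below. The batch average has mean $(\E u+2,\ p_u^v+2\E\Phi_v)$, whose first entry is at least $1$.

For every node $v$, let $\mathcal A_v$ be the finite set of affine functions $\alpha$ for which the inequalities $\alpha(y)<0$ express the following conditions:
\begin{itemize}
\item for each proper ancestor $w$ of $v$, we have $y_{w,0}>1/2$ and $s^w_c(y_w'-2\E\Phi_w)>s^w_{c'}(y_w'-2\E\Phi_w)$ for all $c'\ne c$, where $c$ labels the child of $w$ leading to $v$;
\item if $v$ is internal, $y_{v,0}<1/2$.
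\end{itemize}

Let $\mathcal E$ be the intersection of two events. The first concerns each internal $v$ on the path, and the unit directions $(1,0)$ and $(0,\frac{p^v_c-p^v_{c'}}{\|p^v_c-p^v_{c'}\|_2})$ with $p^v_c\neq p^v_{c'}$. It requires that, in each of these directions, the sampling error of the batch average and the accumulated noise in $y_v^s$, for all $s\le T$, are each at most $\rho/4$ in absolute value. The summands of the average are bounded by $3$ in these directions, and the accumulated noise has variance at most $T/\Gamma$. There are at most $4T^2K^2$ conditions. By Hoeffding's inequality and the Gaussian tail bound, they all hold with probability at least $1-\varepsilon$ if $C_1$ is large.

The second event is $\max_s\|Z^s\|_2\le B\gamma$. The law of $Z^s/\gamma$ does not depend on $\tau$, so some $B$ independent of $\tau$ gives this event probability at least $1-\varepsilon$.

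On $\mathcal E$, we have $y^s=O(1)$, and there is $\omega>0$ independent of $\tau$ such that for all $s\le T$,
\begin{equation}\label{eq:margin}
\alpha(y^s)\le-\omega\ \text{ for all }\alpha\in\mathcal A_{v_s},\qquad
\max_{\alpha\in\mathcal A_v}\alpha(y^s)\ge\omega\ \text{ for all }v\ne v_s .
\end{equation}
To see this, note that if the tree has an internal node then $r<2$, so $\rho\le1/2$. Hence $y^s_{w,0}\ge3/4$ at each proper ancestor $w$ of $v_s$, and $y^s_{v_s,0}\le1/4$ if $v_s$ is internal. By stability, each score gap at such an ancestor keeps at least half of its positive value. This gives the first part of~\eqref{eq:margin}. For the second part, a proper ancestor $v$ of $v_s$ violates $y_{v,0}<1/2$, and a proper descendant of $v_s$ violates $y_{v_s,0}>1/2$. Any other node violates a score comparison at the ancestor where it leaves the path. All these violations have a fixed margin.

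\paragraph{The network.}
We list the pre-activations at initialization. Consecutive layers are fully connected, and every weight that is not mentioned starts at zero and is trained like the others. The derivative of the ReLU at $0$ may be any number in $[0,1]$.
\begin{itemize}
\item \emph{Literals.} Layer 1 has $2N$ neurons with pre-activations $\pm\tau x_i$. Each is copied to layers 2 and 3 by the pre-activation $2q-\tau$, where $q$ is the output of the previous copy.
\item \emph{Memory.} Layer 2 has one neuron for each coordinate of $y$, with bias $\tau$. Call their output vector $z$.
\item \emph{Carriers.} Layer 3 has neurons with pre-activations $z$. Call their output vector $\tilde z$.
\item \emph{Inhibitors.} For each node $v$ and $\alpha\in\mathcal A_v$, layer 3 has a neuron with pre-activation $\tau\,\alpha\big((z-\tau\mathbf 1)/\tau^2\big)$. Its incoming weights are $O(1/\tau)$.
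\item \emph{Selectors.} For each node $v$ and $a\in\{\pm1\}^N$, layer 4 has a neuron with pre-activation
\[
\begin{cases}1+\Psi_v(a)\cdot\tilde z_v-\tau^{-2}J_{v,a}&\text{if $v$ is internal,}\\ 3+m_v(a)-\tau^{-2}J_{v,a}&\text{if $v$ is a leaf.}\end{cases}
\]
Here $J_{v,a}$ is the sum of the outputs of the inhibitors of $v$ and of the layer-3 literals that are false at $a$.
\item \emph{Output.} The output is the sum of the outputs of the selectors, minus $3$.
\end{itemize}

\paragraph{The dynamics.}
On $\mathcal E$, every parameter stays within $T(15+B)\gamma=O(\tau^2)$ of its initial value. We show by induction on $s$ that, for small $\tau$, the memory biases after $s$ steps are $\tau\mathbf 1+\tau^2y^s+O(\tau^3)$. This holds at $s=0$. Assume it at $s$ and fix an input $x$.

In the forward pass, true literals output $\tau+O(\tau^2)$ and false literals output exactly $0$. The weights into the memory neurons are $O(\tau^2)$ and their inputs are $O(\tau)$, so $z=\tau\mathbf 1+\tau^2y^s+O(\tau^3)$. The carriers output $\tau+O(\tau^2)$, and the inhibitors have pre-activations $\tau\alpha(y^s)+O(\tau^2)$. In particular, all outputs of layers 1 to 3 are $O(\tau)$. By~\eqref{eq:margin}, $J_{v_s,x}=0$, while $J_{v,a}\ge\frac12\min(\omega,1)\tau$ for every other pair $(v,a)$. So $(v_s,x)$ is the only active selector, and
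\begin{equation}\label{eq:out}
\NN_{\theta^s}(x)=\begin{cases}-2+O(\tau)&\text{if $v_s$ is internal,}\\ m_{v_s}(x)+O(\tau)&\text{if $v_s$ is a leaf.}\end{cases}
\end{equation}

In the backward pass, the derivatives of the output with respect to the pre-activations are as follows.
\begin{itemize}
\item In layer 4, the active selector has derivative $1+O(\tau^2)$ and the others have derivative $0$.
\item In layer 3, the carriers of $v_s$ (if it is internal) have derivatives $\Psi_{v_s}(x)+O(\tau^2)$. The neurons counted in $J_{v_s,x}$ have strictly negative pre-activation, hence derivative $0$. All others are joined to the active selector by a weight $O(\tau^2)$, and have derivative $O(\tau^2)$.
\item In layer 2, the memory neurons of $v$ have derivatives $\mathbf 1(v=v_s)\Psi_v(x)+O(\tau)$, since the inhibitors contribute $O(1/\tau)\cdot O(\tau^2)$.
\item The literals of layers 1 and 2 have derivative $O(\tau^2)$, since their weights to non-literal neurons are $O(\tau^2)$.
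\end{itemize}
The derivative with respect to a weight is the product of such a term with the input of the weight. Hence all coordinates of $\nabla_\theta\NN$ are $O(\tau)$, except for the output bias, the output weight of the active selector, the bias of that selector, and the carrier and memory biases of $v_s$. This gives
\[
\|\nabla_\theta\NN\|_2^2\le1+16+1+2+2+O(\tau).
\]
By~\eqref{eq:out}, the residual is at most $3+O(\tau)$ in absolute value. Since $3\sqrt{22}<15$, no clipping occurs. The gradient of the loss in the memory biases of $v$ is $-\mathbf 1(v=v_s)(u(x)+2)\Psi_v(x)+O(\tau)$. Comparing with~\eqref{eq:ideal} completes the induction. As $v_T$ is a leaf, the final output is $m_{\mathrm{leaf}(u)}+O(\tau)$, uniformly in $x$.

\paragraph{Symmetrization.}
Draw $g$ uniformly from $G$ and replace the initial first-layer matrix $W$ by $Wg$. This initialization is $G$-invariant. In the variable $gx$, training it on $f$ is the same as training the network above on $F=f\circ g^{-1}$, which is uniform on the orbit. The probability that $F$ is unstable somewhere on its path or that $\mathcal E$ fails is at most $3\varepsilon$, and the error never exceeds $2$. With~\eqref{eq:tree},
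\[
\E\gen(f,f_{\NN})\le\HNS_\kappa[f]+8.5\,\varepsilon+6\varepsilon+O(\tau)\le\HNS_\kappa[f]+\eta
\]
for small enough $\tau$. \qed

\section{Proof of Proposition~\ref{prop:exp}}\label{app:exp}
For a large even integer $q$, set $n=2q^2\lceil\ln^2q\rceil-1$, $\phi=\pi/q$ and $L=n\phi^2=\Theta(\log^2n)$. Every polynomial in $n$ is $e^{o(L)}$. Let $|x|$ be the number of entries of $x$ equal to $-1$. Define $f(x)=1$ if $|x|\bmod2q\in\{0,\dots,q-1\}$, and $f(x)=-1$ otherwise. Since $n\equiv-1\pmod{2q}$, the function $f$ is odd, hence balanced. Fourier expansion on $\mathbb Z_{2q}$ gives
\[
f(x)=\sum_{k\text{ odd},\ |k|<q}c_ke^{\mathrm ik\phi|x|},\qquad |c_k|\le1,\qquad |c_1|=\frac1{q\sin(\phi/2)}\ge\frac2\pi .
\]

\paragraph{Stability.}
Noise stability extends to a positive semidefinite Hermitian form, and
\[
\Stab_\delta\big[e^{\mathrm ik\phi|x|}\big]=\big(1-2\delta\sin^2(k\phi/2)\big)^n\le e^{-2\delta n\sin^2(\phi/2)}
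\]
for each $k$ above. The triangle inequality for $\Stab_\delta^{1/2}$ gives $\Stab_\delta[f]\le q^2e^{-2\delta n\sin^2(\phi/2)}$, which proves (i).

\paragraph{Learning.}
The orbit of $\bar f$ consists of the functions $u_J(x)=f(x_J)$, where $J\subseteq[2n]$ and $|J|=n$. For $j\in[2n]$, let $h_j(x)=x_je^{-\mathrm i\phi|x|/2}$ on $\{\pm1\}^{2n}$. For a single uniform bit,
\[
\E\,e^{\mathrm i\alpha|x|}=e^{\mathrm i\alpha/2}\cos(\alpha/2),\qquad \E\,xe^{\mathrm i\alpha|x|}=-\mathrm ie^{\mathrm i\alpha/2}\sin(\alpha/2).
\]
Each frequency $k$ contributes a product of such factors to $\E[u_Jh_j]$, with $\alpha=(k-\frac12)\phi$ on $J$ and $\alpha=-\phi/2$ off $J$. The term $k=1$ equals
\[
\mp\,\mathrm ic_1\sin(\phi/4)\cos^{2n-1}(\phi/4),
\]
with the minus sign exactly when $j\in J$. Its modulus is $e^{-(1/16+o(1))L}$. For the other $k$ we have $3\phi/2\le|(k-\frac12)\phi|\le\pi$, so together they contribute at most $q\cos^{n-1}(3\phi/4)=e^{-(9/32+o(1))L}$.

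Let $\Phi=(h_j)_j/\sqrt{2n}$, viewed as a real query. For $J\ne J'$, any coordinate $j\in J\setminus J'$ shows that $\|u_J-u_{J'}\|_\Phi^2\ge\Delta$, where $\Delta=e^{-(1/8+o(1))L}$ does not depend on $J,J'$. Every $\mu$ thus satisfies $V_\mu\ge\frac\Delta2\pr(J\ne J')\ge\frac\Delta2\NS_\mu$, and so $\HNS_\kappa[\bar f]\le2\kappa/\Delta$. Theorem~\ref{thm:upper} with $\kappa=\Delta/n$ and $\eta=1/n$ gives (ii). \qed

\section{Proof of Theorem~\ref{thm:sub}}\label{app:sub}
\subsection{A hard target for which every subgroup is visible}
Let $p$ range over the primes in $[7,z]$, for large $z$. Put $N=\sum p$ and $M=\prod p$. By the prime number theorem, $\ln M\sim z$ and $N\sim z^2/(2\ln z)$, so $\ln M\sim\sqrt{N\ln N}$. Index the coordinates by pairs $(p,j)$ with $j\in\mathbb Z_p$. The rotations of the blocks form a cyclic group $\mathcal R$ of order $M$. Define
\[
P(x)=\sum_{p,j}\big(x_{p,j}x_{p,j+1}+x_{p,j}x_{p,j+1}x_{p,j+3}\big),\qquad
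\psi(x)=\prod_p\operatorname{ph}\Big(\sum_je^{2\pi\mathrm ij/p}x_{p,j}\Big),
\]
where $\operatorname{ph}(w)=w/|w|$ and $\operatorname{ph}(0)=0$.

The stabilizer of $P$ in $S_N$ is $\mathcal R$. Indeed, preserving the quadratic part forces a rotation or a reflection on each block. Reflections do not preserve the cubic part, because the cyclic gaps $1,2,p-3$ are distinct.

The group $\mathcal R$ multiplies $\psi$ by a faithful character, so it has a generator $g$ with $\psi\circ g=e^{2\pi\mathrm i/M}\psi$. In particular $\E\psi^2=0$. As $p$ is prime, the sum over a block vanishes only when the block is constant. Hence $\E|\psi|^2=\prod_p(1-2^{1-p})\ge0.9$. Finally, $\psi$ is odd in each block, so it has no Fourier weight in degrees at most $3$ once there are four blocks.

\paragraph{The target.}
Let $\beta=P/N^2+\operatorname{Re}\psi/N$, so that $|\beta|\le3/N$. Draw the values $f(x)\in\{\pm1\}$ independently with means $\beta(x)$, and put $\xi=f-\beta$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,
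\begin{equation}\label{eq:round}
|\E[\xi\bar\psi]|\le2^{-N/4}\qquad\text{and}\qquad|\hat\xi(S)|\le2^{-N/4}\ \text{ for all }|S|\le3 .
\end{equation}
Let $J=\lceil M^{2/3}\rceil$ and $A_k=\langle\xi,\xi\circ g^k\rangle$. For $0<|k|<J$, the fraction of the cube fixed by $g^k$ is
\[
\prod_{p\nmid k}2^{1-p}\le\prod_{p\nmid k}p^{-2}\le(|k|/M)^2\le M^{-2/3}.
\]
Over the other points $x$, the products $\xi(x)\xi(g^kx)$ are centered and have variance at most $1$. They are uncorrelated, because $g^k$ has odd order and so the pairs $\{x,g^kx\}$ are distinct. Thus $\E|A_k|\le M^{-2/3}+2^{-N/2}\le2M^{-2/3}$, and $\E\sum_{|k|<J}|A_k|\le5$. Fix $f$ satisfying~\eqref{eq:round} and $\sum_{|k|<J}|A_k|\le10$.

\paragraph{An arc is hidden.}
Let $\mu$ be uniform on $\{g^k:0\le k<J\}$. The Gram matrix of the functions $\xi\circ g^k$ has absolute row sums at most $10$. Hence $\E_k\langle\xi\circ g^k,h\rangle^2\le10\|h\|^2/J$ for all $h$. Also $|\beta\circ g^k-\beta|\le2\pi M^{-1/3}$ pointwise. Therefore
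\[
V_\mu\le\sup_\Phi\E_k\|f\circ g^k-\beta\|_\Phi^2=O(M^{-2/3}),\qquad \|m\|\le3/N+\sqrt{10/J}=o(1).
\]
By~\eqref{eq:var}, $\NS_\mu=\frac12-o(1)$. Since $\exp(\frac12\sqrt{N\ln N})=M^{1/2+o(1)}$, Theorem~\ref{thm:lower} gives the lower bound in (a).

\paragraph{Subgroups are visible.}
Suppose first that $H\not\subseteq\mathcal R$. For independent uniform $h,h'\in H$, we have $P\circ h\ne P\circ h'$ with probability at least $1/2$. In that case, by~\eqref{eq:round}, some coefficient of degree at most $3$ of $f\circ h-f\circ h'$ has modulus at least $N^{-2}-2^{1-N/4}$. The query that lists these monomials, divided by $N^{3/2}$, gives $V_H=\Omega(N^{-7})$.

Suppose now that $H\subseteq\mathcal R$ is nontrivial, and use the query $\bar\psi$. We have $\E[(f\circ g^k)\bar\psi]=e^{2\pi\mathrm ik/M}\E[f\bar\psi]$. This has mean zero over $g^k\in H$ and modulus at least $0.45/N-2^{-N/4}$. Hence $V_H=\Omega(N^{-2})$, which completes the proof of (a). \qed

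\subsection{From general relabellings to subgroups}
We use the following theorem of Babai and Seress~\cite{BS92}. There is $D=\exp((1+o(1))\sqrt{N\ln N})$ such that, for every subgroup of $S_N$ and every generating set of it, each element of the subgroup is a product of at most $D$ generators and their inverses.

Start from $H_0=S_N$, and stop as soon as $V_{H_i}\le\kappa$. Otherwise, take a query $\Phi$ witnessing $V_{H_i}>\kappa$ and set $\|u\|_{(i)}^2=\E_{h\in H_i}\|u\circ h\|_\Phi^2$. This seminorm is $H_i$-invariant. It comes from a query, by convexity of the set of Gram matrices. The function $|h|_i=\|f\circ h-f\|_{(i)}$ on $H_i$ is subadditive, invariant under inversion, and has mean square larger than $2\kappa$. Let $H_{i+1}$ be generated by the $h\in H_i$ with $|h|_i\le\sqrt\kappa/D$. All its elements satisfy $|h|_i\le\sqrt\kappa$, so it is a proper subgroup of $H_i$. The process thus stops at some $H=H_k$ with $k\le\log_2N!$.

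Let $\mu$ be a distribution on $S_N$ with $V_\mu\le\kappa'$. Suppose that a coset $H_ic$ has $\mu$-mass $a>0$. By~\eqref{eq:var}, the conditional distribution on this coset has visibility at most $\kappa'/a$. If $hc$ and $h'c$ lie in different right cosets of $H_{i+1}$, then
\[
\|f\circ h-f\circ h'\|_{(i)}=|hh'^{-1}|_i>\sqrt\kappa/D .
\]
The seminorm $u\mapsto\|u\circ c^{-1}\|_{(i)}$ also comes from a query. By Markov's inequality, two conditional draws lie in different cosets with probability at most $2D^2\kappa'/(a\kappa)$. So some coset of $H_{i+1}$ has $\mu$-mass at least $a-2D^2\kappa'/\kappa$. Iterating, some coset $Hc$ has mass at least $1-2kD^2\kappa'/\kappa$.

Let $m_H=\E_{h\in H}f\circ h$. The quantity $\frac12\|f\circ g-m_H\circ c\|^2$ equals $\NS_H$ for $g\in Hc$, and is at most $2$ otherwise. By~\eqref{eq:var},
\[
\NS_\mu\le\NS_H+4kD^2\kappa'/\kappa .
\]
This proves (b) with $B_N=4D^2\log_2N!$. \qed

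\end{document}
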